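\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Learning Sequential Price Mechanisms\\ in Logarithmically Many Policy Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal sequential price mechanism for $n$ agents and $m$ items is defined by a dynamic program of depth $n$. We show that near-optimal mechanisms are far shallower. For independent unit-demand agents with arbitrary value distributions, $O(\kappa\log(nm)/\eps^2)$ updates of reward-weighted regression, on as many sampled profiles, yield a mechanism with a $1-\eps$ fraction of the optimal mechanism's welfare. Here $\kappa$ is the ratio of the largest value to the optimal welfare per agent, and both order and prices are adaptive. Each update reduces to approximate counting, so for constant $\kappa$ and $\eps$ the design problem needs only logarithmically many quantifier alternations. The same argument places the approximation of bounded-occurrence stochastic MAX-SAT in the polynomial hierarchy. Unless the hierarchy collapses, this refutes a PSPACE-hardness statement used in the literature on Bayesian online matching. In contrast, we prove that for $\kappa=n^{\Omega(1)}$ the optimal mechanism is PSPACE-hard to approximate within a constant factor.
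\end{abstract}

\section{Introduction}

A \emph{sequential price mechanism} (SPM) approaches agents one at a time and lets each buy from the remaining items at posted prices. Participation requires almost no strategic reasoning \citep{PT}. The difficulty falls on the designer. \citet{Brero} show that both the prices and the order of visits may have to respond to earlier purchases, even when values are independent. They propose to find such mechanisms by reinforcement learning (RL), succeed experimentally with up to thirty agents, and ask how to scale to much larger markets.

Theory gives two reasons for pessimism. First, the horizon equals the number of agents, and standard iteration bounds for policy optimization grow polynomially with the horizon, even with exact updates \citep{AKLM}. Second, this depth appears to be inherent. For a given arrival order, \citet{PPSW} state that the optimal policy is PSPACE-hard to approximate within a constant factor, and \citet{BDPSW} state the same for values in $\{0,1\}$. If so, one should not expect a few rounds of policy improvement to approach the optimum, even if each round may solve NP-hard problems.

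\paragraph{Our Contribution.}
We show that the depth of the design problem is governed by the range of the values and depends only logarithmically on the horizon. Define the \emph{spread} of a market as
\[
\kappa=n\,v_{\max}/\OPT ,
\]
where $v_{\max}$ is the largest possible value and $\OPT$ is the expected welfare of the best SPM. The spread is constant whenever a constant fraction of the agents can be served at values comparable to $v_{\max}$. For independent unit-demand agents we prove the following.
\begin{itemize}
\item A classical RL update, reward-weighted regression with exponential weights, yields a $(1-\eps)$-optimal SPM after $O(\kappa\log(nm)/\eps^2)$ iterations on as many samples (Theorem~\ref{thm:learn}). The agents may all have different distributions, an agent's values may be correlated across items, and each item may be unique.
\item The design problem can be solved in alternating polynomial time with that many alternations (Theorem~\ref{thm:alt}). For constant spread and accuracy, a given order, and boundedly many desired items per valuation, it lies in the polynomial hierarchy (PH). So does the approximation of stochastic MAX-SAT with bounded occurrences (Corollary~\ref{cor:ssat}).
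\item For spread $n^{\gamma}$, with any $\gamma>0$, approximating $\OPT$ within some constant factor is PSPACE-hard, although the designer may choose the order (Theorem~\ref{thm:hard}). In this regime no family of polynomial-size policies is near-optimal unless $\mathrm{PSPACE}=\mathrm{MA}$.
\end{itemize}
The second result conflicts with two lemmas of \citet{PPSW} and with the unweighted hardness result of \citet{BDPSW}, barring a collapse of PSPACE. Section~\ref{sec:complexity} gives the details.

Our positive results count updates and samples. They do not give a polynomial-time algorithm: a single update requires approximate counting, and we show that the problem is NP-hard already for constant spread.

\paragraph{Further Related Work.}
Reward-weighted regression is due to \citet{DH} and \citet{PS}. \citet{Strupl} prove that it converges to an optimal policy, and \citet{BS} give explicit rates. \citet{Strupl} avoid exponential weights because these change the optimal policy. We use them, and correct the distortion through prices. Our iteration bound adapts the telescoping analysis of \citet{Arimoto} for channel capacity, whose algorithm \citet{NP} extend to causal policies. The closest result in spirit is that of \citet{GC}, who approximate optimal stopping by an expansion whose nesting depth is independent of the horizon.

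For one item and a given order, \citet{JKMS} learn welfare-optimal prices from a number of samples independent of $n$. We borrow their idea of exposing the samples in reverse order. With many items, \citet{DKLRS} obtain constant-factor guarantees from samples, and \citet{TW} obtain near-optimal prices from $\widetilde O(m/\eps^2)$ samples when supplies are large. Splitting welfare into revenue and surplus is standard in the analysis of posted prices \citep{FGL}.

On the hardness side, \citet{ASZ} prove that exact order selection is NP-hard, and \citet{TY} prove APX-hardness for matching with i.i.d.\ arrivals. Our PSPACE reduction builds on the approach of \citet{CFLS} to games against nature, in which the order of moves is fixed.

\section{Preliminaries}

\paragraph{Economic Framework.}
Agent $i\in[n]$ has a unit-demand valuation $v_i=(v_{ij})_{j\in[m]}$ drawn from $\D_i$, independently of the other agents. We write $\D=\prod_i\D_i$. Outside Appendix~\ref{app:hard} we normalize $v_{\max}=1$. The index $j=0$ stands for receiving nothing and has value zero.

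\paragraph{Sequential Price Mechanisms.}
In each round an SPM chooses an unvisited agent and nonnegative item prices, based on earlier purchases. The agent buys a utility-maximizing item or nothing, with ties broken arbitrarily. An item can be withdrawn by pricing it above $v_{\max}$.

We compare with \emph{allocation policies}, which choose the next agent, see her whole valuation, and give her an available item or nothing. Every SPM is such a policy. Conversely, the optimal policy is implemented by pricing each item at its marginal continuation value. Thus both classes have the same optimal expected welfare $\OPT$. In the \emph{given-order} variant, mechanism and benchmark must follow a prescribed order. This variant is Bayesian online matching.

\paragraph{Learning Framework.}
A \emph{decision process} is a finite acyclic directed graph with a root $o$ and a reward $r(e)\ge0$ on each edge. Each nonterminal node is a chance node, with a fixed distribution on its outgoing edges, or a decision node. A policy $\pi$ supplies the distributions at decision nodes. Let $R$ be the total reward of the resulting random path.

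Fix $\beta\in(0,1]$. Put $Z^\pi(h)=1$ at terminal nodes. For an edge $e$ from $h$ to $h'$ put $Z^\pi(e)=\exp(\beta r(e))Z^\pi(h')$, and let $Z^\pi(h)$ be the expectation of $Z^\pi(e)$ over the edge leaving $h$. We call
\[
\Phi^\pi(h)=\beta^{-1}\ln Z^\pi(h)
\]
the \emph{optimistic value} of $h$. In particular $\Phi^\pi(o)=\beta^{-1}\ln\E_\pi\exp(\beta R)$. The \emph{reward-weighted update} of $\pi$ is
\begin{equation}\label{eq:update}
\pi^+(e)=\pi(e)\,Z^\pi(e)/Z^\pi(h)\qquad\text{for each edge $e$ leaving a decision node $h$.}
\end{equation}
This is the maximum-likelihood fit to the episodes of $\pi$, weighted by $\exp(\beta R)$.

A market with finite supports is a decision process. At a state $s=(A,S)$, which lists the remaining agents and items, the policy picks $i\in A$. At the node $(s,i)$, chance draws $v_i$. At the node $(s,i,v_i)$, the policy picks $j\in S\cup\{0\}$, earns $v_{ij}$, and moves to $(A-i,S-j)$. Set
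\[
B=n\ln\bigl(n(m+1)\bigr),\qquad c=(e^\beta-1)/\beta .
\]
There are at most $e^B$ \emph{transcripts} $(i_1,j_1,\dots,i_n,j_n)$. Also $1\le c\le1+\beta$ and $1/c\ge1-\beta/2$.

\section{Learning Near-Optimal SPMs}\label{sec:learn}

Any function $\Phi$ on the nodes $s$ and $(s,i)$ defines a mechanism.

\begin{definition}[The mechanism $\mathcal M(\Phi)$]
In state $s=(A,S)$, visit an agent $i$ maximizing $\Phi(s,i)$. Let $j^*\in S\cup\{0\}$ maximize $\Phi(A-i,S-j)$, and post the prices
\[
p_j=\Phi(A-i,S-j^*)-\Phi(A-i,S-j),\qquad j\in S .
\]
If the agent buys $j$, move to $(A-i,S-j)$. If she buys nothing, withdraw $j^*$ and move to $(A-i,S-j^*)$.
\end{definition}

The prices are nonnegative and only purchases are observed, so $\mathcal M(\Phi)$ is an SPM. The learning algorithm has three steps.
\begin{enumerate}
\item Draw $N$ profiles from $\D$. Let $\widehat\D$ be the product of the agents' empirical distributions.
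\item In the market $\widehat\D$, start from the uniform policy $\pi_0$ and set $\pi_{k+1}=\pi_k^+$ for $k=0,\dots,K-1$.
\item Output $\mathcal M(\Phi^{\pi_K})$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
In expectation over the samples, the welfare of the learned SPM on $\D$ is at least
\[
(1-\beta)\,\OPT-\frac B\beta\Bigl(\frac1K+\frac1N\Bigr).
\]
With $\beta=\eps/2$ and $K,N\ge8\kappa\ln(n(m+1))/\eps^2$, this is at least $(1-\eps)\OPT$. If the factor $\kappa$ is omitted, it is at least $\OPT-\eps n$. The same holds for a given order.
\end{theorem}

The proof has two ingredients. The first is that the optimistic value quickly reaches the expected reward of any competing policy. Any shortfall is converted into an increase in the log-likelihood of the competitor's decisions, and this quantity is bounded.

\begin{lemma}\label{lem:progress}
Consider a decision process with at most $H$ decision nodes on each path, and a policy $\pi_0$ of full support.
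\begin{enumerate}
\item[(a)] Every policy satisfies $Z^{\pi^+}\ge Z^\pi$ at all nodes.
\item[(b)] Suppose $\pi_{k+1}(e)\ge\exp(-\beta\xi)\,\pi_k^+(e)$ for all $k<K$ and all decision edges $e$, where $\xi\ge0$. For a policy $\pi^*$, let $\Lambda=\E_{\pi^*}\sum_e\ln(1/\pi_0(e))$, summing over the decision edges of the path. Then
\[
\frac1K\sum_{k<K}\Phi^{\pi_k}(o)\ \ge\ \E_{\pi^*}R-\frac{\Lambda}{\beta K}-\xi H .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by backward induction, since at a decision node
\[
\sum_e\pi^+(e)Z^\pi(e)=\sum_e\pi(e)Z^\pi(e)^2\big/Z^\pi(h)\ge Z^\pi(h).
\]
For (b), let $h_e$ be the node that $e$ leaves. Along every path from the root to a terminal node,
\[
\sum_e\ln\frac{Z^{\pi_k}(e)}{Z^{\pi_k}(h_e)}=\beta R-\beta\Phi^{\pi_k}(o).
\]
Draw the path according to $\pi^*$. At a chance node the ratio has conditional mean one, so its logarithm has nonpositive conditional mean. At a decision node the ratio equals $\pi_k^+(e)/\pi_k(e)$. Summing over decision edges only therefore gives
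\[
\E_{\pi^*}\sum_e\ln\frac{\pi_{k+1}(e)}{\pi_k(e)}\ \ge\ \beta\bigl(\E_{\pi^*}R-\Phi^{\pi_k}(o)-\xi H\bigr).
\]
The left sides telescope over $k$, and their sum is at most $\Lambda$ because $\pi_K(e)\le1$.
\end{proof}

A large optimistic value does not make $\pi$ a good policy, since it may come from exponentially rare episodes. The second ingredient is that prices nevertheless recover almost all of it. Let
\[
u(v,p)=\max\{0,\max_{j\in S}(v_j-p_j)\}\in[0,1]
\]
be an agent's surplus at prices $p$ on the set $S$. Write $u_i(p)$ and $\widehat u_i(p)$ for its means under $\D_i$ and $\widehat\D_i$.

\begin{lemma}\label{lem:prices}
Let $\pi$ be any policy in a market $\widehat\D$. Consider any execution of $\mathcal M(\Phi^\pi)$, with arbitrary purchases, in which agent $i_t$ faces prices $p^t$ and pays $\tau_t$. Then
\[
\Phi^\pi(o)\le\sum_{t=1}^n\bigl(\tau_t+c\,\widehat u_{i_t}(p^t)\bigr).
\]
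If the mechanism uses a function within $\pm\xi$ of $\Phi^\pi$, the inequality holds with an additional term $4n\xi$.
\end{lemma}

\begin{proof}
Consider a round with state $s=(A,S)$, agent $i$ and prices $p$, and let $M=\Phi^\pi(A-i,S-j^*)$. Since $Z^\pi(s)$ is an average of the numbers $Z^\pi(s,i')$, we have $\Phi^\pi(s)\le\Phi^\pi(s,i)$. For every valuation $v$ and every $j\in S\cup\{0\}$,
\[
v_j+\Phi^\pi(A-i,S-j)\le M+u(v,p).
\]
A random variable $U\in[0,1]$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\beta U}\le1+(e^\beta-1)\E U\le e^{\beta c\E U}.
\end{equation}
Hence $\Phi^\pi(s)\le M+c\,\widehat u_i(p)$. Whatever the agent does, $M$ equals her payment plus the optimistic value of the next state. Summing over rounds proves the claim. With approximate values, the choice of $i$ loses at most $2\xi$ per round, and the two comparisons with $M$ lose at most $\xi$ each.
\end{proof}

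\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Write $\Phi=\Phi^{\pi_K}$, and let $\pi^*$ be an optimal policy for $\D$. Averaged over the samples, a profile drawn from $\widehat\D$ has law $\D$. So the reward of $\pi^*$ in the market $\widehat\D$ has mean $\OPT$. Since $\Lambda\le B$, both parts of Lemma~\ref{lem:progress} give
\begin{equation}\label{eq:root}
\E\Phi(o)\ge\OPT-B/(\beta K).
\end{equation}

We next pass from empirical to true surplus. By induction on $k$, the policy $\pi_k$ and its optimistic values at and below a state $(A,S)$ depend only on the samples of the agents in $A$. Fix a transcript $\omega=(i_1,j_1,\dots,i_n,j_n)$, and let $p^t$ be given by the price formula along it. Then $p^t$ depends only on the samples of $i_{t+1},\dots,i_n$. Define
\[
X_\omega=\sum_t\bigl(\widehat u_{i_t}(p^t)-c\,u_{i_t}(p^t)\bigr).
\]
Integrate out the samples of $i_1$, then those of $i_2$, and so on, applying \eqref{eq:mgf} to each sample. This shows $\E\exp(\beta NX_\omega)\le1$. By Jensen's inequality,
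\[
\E\max_\omega X_\omega\le\frac1{\beta N}\ln\sum_\omega\E e^{\beta NX_\omega}\le\frac B{\beta N}.
\]
Now run the mechanism on a fresh profile. Each visited agent's valuation is independent of the samples and of the past, so the expected welfare is $\mathrm{ALG}=\E\sum_t(\tau_t+u_{i_t}(p^t))$. Lemma~\ref{lem:prices} yields
\[
\E\Phi(o)\le c^2\,\mathrm{ALG}+cB/(\beta N).
\]
Combine this with \eqref{eq:root}, $c\ge1$ and $c^{-2}\ge1-\beta$.
\end{proof}

\paragraph{Beyond Unit Demand.}
Suppose agents have arbitrary values in $[0,1]$ for bundles of at most $d$ items, and bundle prices are allowed. Let $M=\max_y\Phi(A-i,S\setminus y)$, where $y$ ranges over such bundles in $S$. Price the bundle $x$ at $M-\max_{y\supseteq x}\Phi(A-i,S\setminus y)$, and remove the maximizing $y$ when $x$ is bought. The empty bundle is free and the surplus stays in $[0,1]$. The proof above then applies unchanged with $B=n\ln(n(m+1)^d)$.

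\section{Complexity Results}\label{sec:complexity}

In this section distributions are listed explicitly, with rational values and probabilities. A function is \emph{computable with $k$ alternations} if its graph is decided by an alternating polynomial-time machine with at most $k$ blocks of quantifiers. Constant $k$ corresponds to PH, and polynomial $k$ to PSPACE.

\subsection{Small Spread Needs Few Alternations}

\begin{theorem}\label{thm:alt}
Let $1/\eps$ and an upper bound $\kappa$ on the spread be given in unary.
\begin{enumerate}
\item[(a)] A $(1\pm\eps)$-approximation of $\OPT$ is computable with $O(\kappa\log(2nm)/\eps^2)$ alternations. So is the action, in any given state, of one fixed $(1-\eps)$-optimal SPM.
\item[(b)] If the order is given and each valuation is positive on at most $d$ items, $O(\kappa\log(d+1)/\eps^2)$ alternations suffice.
\item[(c)] If the order is given, all values are in $\{0,1\}$ and $\eps$ is constant, then $\OPT$ can be approximated with $O(\log(2nm))$ alternations, without any bound on the spread.
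\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alt}. The point is that $Z^\pi(h)$ is a single sum of nonnegative terms over paths, with no maximization inside. It can be approximated with a constant number of alternations however long the paths are.

The argument is not specific to markets. In \emph{MAX-SSAT}, the variables of a 3CNF formula are set in a given order, some by a player and the others by fair coins. The value is the largest expected number of satisfied clauses that the player can achieve.

\begin{corollary}\label{cor:ssat}
If each random variable occurs in at most $b$ clauses, a $(1\pm\eps)$-approximation of the MAX-SSAT value is computable with $O(b^2/\eps^2)$ alternations.
\end{corollary}

\paragraph{Relation to Earlier Hardness Statements.}
Lemmas 2.3 and 3.1 in the arXiv version of \citet{PPSW} state that this problem is PSPACE-hard for some constants $b$ and $\eps$. By Corollary~\ref{cor:ssat}, they imply $\mathrm{PSPACE}=\mathrm{PH}$. As those authors note, the occurrence bound is not in the statement of the theorem of \citet{CFLS}, and that theorem is unaffected. The statement of the main hardness theorem of \citet{PPSW} allows polynomially large weights, and we do not contradict it. However, by Theorem~\ref{thm:alt}(c), the PSPACE-hardness of the unweighted problem stated by \citet{BDPSW} would imply that logarithmically many alternations suffice for all of PSPACE.

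\subsection{Large Spread Is PSPACE-Hard}

The next theorem shows that both the costly updates and the dependence on the spread reflect real obstacles.

\begin{theorem}\label{thm:hard}
There are constants $\eps_0,\kappa_0>0$ such that approximating $\OPT$ within $1\pm\eps_0$ is
\begin{enumerate}
\item[(a)] NP-hard for markets of spread at most $\kappa_0$, and
\item[(b)] PSPACE-hard for markets of spread at most $n^\gamma$, for every fixed $\gamma>0$.
\end{enumerate}
Both statements also hold for a given order. If every market in (b) has a $(1-\eps_0)$-optimal SPM computed by a polynomial-size circuit, then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{theorem}

The last statement covers neural policies of polynomial size and precision, however long they are trained. The proof is in Appendix~\ref{app:hard}, and it does not use the statements discussed above. We make the designer play the prover in an interactive proof. The difficulty is that a designer who controls the order could read the challenges before sending her messages. To prevent this, each challenge is generated by rare, very high values of the same agents whose purchases spell out the preceding message. By the time she knows the challenge, the message is fixed.

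\section{Conclusion}

For independent agents and the welfare objective, a long horizon does not by itself make SPMs hard to learn. With bounded spread, logarithmically many samples and policy updates suffice, and the remaining difficulty lies in the approximate counting within one update. With polynomial spread, the problem is PSPACE-hard. We do not know whether the logarithm can be removed for adaptive orders, which would place that case in PH as well. Revenue and correlated agents are also open. For those settings Lemma~\ref{lem:prices} needs a replacement, because prices must also extract surplus or gather information.

\appendix

\section{Proofs of Theorem~\ref{thm:alt} and Corollary~\ref{cor:ssat}}\label{app:alt}

We use the theorem of \citet{Stock}: any \#P function can be approximated within a factor $1+1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. It holds relative to every oracle.

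Call a decision process with initial policy $\pi_0$ \emph{succinct} if node names and paths have polynomial length, total rewards are polynomially bounded, and the edges leaving a node can be listed in polynomial time with their rational rewards and probabilities.

\begin{lemma}\label{lem:count}
Consider a succinct process, with $\beta$ rational and $K$, $1/\beta$, $1/\xi$ polynomially bounded. There are policies $\pi_1,\dots,\pi_K$ satisfying the hypothesis of Lemma~\ref{lem:progress}(b), and estimates $\widetilde\Phi_k$ within $\pm\xi$ of $\Phi^{\pi_k}$, with the following property. Any function computable in polynomial time with oracle access to the estimates is computable with $O(K)$ alternations.
\end{lemma}

\begin{proof}
We define rational estimates $\widetilde Z_k$ on nodes and edges by induction on $k$. Given the earlier estimates, let
\[
\pi_k(e)\ \propto\ \pi_0(e)\prod_{l<k}\widetilde Z_l(e).
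\]
Each value of $Z^{\pi_k}$ lies in $[1,2^{\mathrm{poly}}]$ and is a sum of nonnegative terms, one for each of at most $2^{\mathrm{poly}}$ paths. With an oracle for the earlier estimates, each term can be computed to any polynomial number of bits in polynomial time. After scaling and rounding, the sum is thus a \#P function relative to that oracle. Let $\widetilde Z_k$ be the output of Stockmeyer's algorithm, accurate within a factor $\exp(\pm\beta\xi/2)$ and rounded to a fixed polynomial length. Then $\pi_{k+1}\ge\exp(-\beta\xi)\pi_k^+$, and rounding $\beta^{-1}\ln\widetilde Z_k$ gives $\widetilde\Phi_k$.

The graph of $\widetilde Z_k$ is defined by three quantifier blocks followed by a polynomial-time predicate that queries earlier estimates. To remove the oracle, guess all its answers existentially and evaluate the predicate. Then choose one query universally and verify its answer recursively. This is correct because each estimate is a single-valued function. Every query concerns a node or edge of the same process, so each level of the recursion adds $O(1)$ alternations and a fixed polynomial running time. A final polynomial-time computation with the oracle is handled in the same way.
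\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Apply Lemma~\ref{lem:count} to the market $\D$ with $\beta=\eps/2$, and choose the first $k<K$ maximizing $\widetilde\Phi_k(o)$. Let $\mathrm{ALG}$ be the expected welfare of $\mathcal M(\widetilde\Phi_k)$. Lemma~\ref{lem:progress}(b) with an optimal $\pi^*$, and Lemma~\ref{lem:prices} with $\widehat\D=\D$, give
\[
\OPT-\frac{\Lambda}{\beta K}-O(n\xi)\le\widetilde\Phi_k(o)\le c\,\mathrm{ALG}+O(n\xi)\le c\,\OPT+O(n\xi).
\]
Take $K\ge8\Lambda/(\eps^2\OPT)$, and let $\xi$ be a sufficiently small inverse polynomial. Then $\widetilde\Phi_k(o)$ is a $(1\pm\eps)$-approximation and $\mathrm{ALG}\ge(1-\eps)\OPT$. It remains to bound $\Lambda/\OPT$.

For (a), the uniform policy has $\Lambda/\OPT\le\kappa\ln(n(m+1))$.

For (b), delete the edges that allocate an item of value zero. This does not change $\OPT$, and the uniform policy now has $\Lambda\le n\ln(d+1)$.

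For (c), let $\mu$ be the expected number of agents with a nonzero valuation. Then $1-e^{-\mu}\le\OPT\le\mu$. If $\mu\le\eps$, output $\mu$. Otherwise $\OPT\ge\eps/2$. Delete edges as in (b). Let $\pi_0$ allocate each eligible item with probability $1/(2nm)$, and nothing with the remaining probability, which is at least $1-1/(2n)$. The number of allocated items equals the welfare, so $\Lambda\le1+\OPT\ln(2nm)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ssat}]
Let there be $C$ nonempty clauses. After deleting unused variables there are at most $3C$ variables, and the value $V$ is at least $C/2$. Consider the tree of partial assignments, with the number of satisfied clauses paid on the last edge. The uniform policy has $\Lambda\le3C\ln2$.

Let $V(h)$ be the optimal expected number of satisfied clauses given the partial assignment $h$. At a decision node, no child has a larger value. At a chance node, the values of the two children $h_0,h_1$ differ by at most $b$, because the same continuation strategy can be used after either. Hence
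\[
\tfrac12\bigl(e^{\beta V(h_0)}+e^{\beta V(h_1)}\bigr)\le e^{\beta V(h)}\cosh(\beta b/2)\le e^{\beta V(h)+\beta^2b^2/8}.
\]
By induction, every policy has $\Phi^\pi(o)\le V+3C\beta b^2/8$. Take $\beta=\eps/b^2$, $K=\lceil9b^2/\eps^2\rceil$, and a small inverse-polynomial $\xi$. This upper bound and Lemma~\ref{lem:progress}(b) show that $\max_{k<K}\widetilde\Phi_k(o)$ is within $\eps C/2\le\eps V$ of $V$. Apply Lemma~\ref{lem:count}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from deciding a quantified Boolean formula $\psi$ of length $L$. Asymptotic notation refers to $L\to\infty$. The reduction passes through a proof system and a game before reaching a market.

\subsection{A Proof System in Which Cheating Needs Luck in Most Rounds}

Identify the field $\F$ of size $2^L$ with $\{0,1\}^L$. The arithmetization of \citet{Shamir}, in the form of \citet{Shen}, gives polynomials $f_0,\dots,f_J:\F^b\to\F$ of total degree at most $D$, with $b,J,D\le\mathrm{poly}(L)$, such that:
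\begin{itemize}
\item $f_0$ is constant and equals the truth value of $\psi$, and $f_J$ is computable in polynomial time;
\item $f_{\ell-1}(z)=F_\ell\bigl(z,f_\ell(z^{\ell,0}),f_\ell(z^{\ell,1})\bigr)$, where $F_\ell$ is computable in polynomial time and $z^{\ell,a}$ is $z$ with one coordinate, determined by $\ell$, replaced by $a$.
\end{itemize}

A \emph{claim} at level $\ell$ is a pair $(z,y)$. It is true if $f_\ell(z)=y$. Initially there is one claim, $(0,1)$ at level $0$. There are $T=2J$ rounds. Fix distinct elements $\alpha_{k,a}\in\F$ for $k\in[T]$ and $a\in\{0,1\}$.

A \emph{message} consists, for each $\ell\in[J]$, of a curve $\chi_\ell:\F\to\F^b$ of degree less than $2T$ and a univariate polynomial $g_\ell$ of degree at most $2TD$. It \emph{supports} the $k$th claim $(z,y)$ at level $\ell-1$ if
\[
\chi_\ell(\alpha_{k,a})=z^{\ell,a}\ \ (a=0,1),\qquad y=F_\ell\bigl(z,g_\ell(\alpha_{k,0}),g_\ell(\alpha_{k,1})\bigr).
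\]
The message is followed by a \emph{challenge} $\sigma\in\F$, which adds the claim $(\chi_\ell(\sigma),g_\ell(\sigma))$ at each level $\ell\in[J]$. A sequence $(M_t,\sigma_t)_{t\le T}$ is \emph{valid} if each message supports all earlier claims below level $J$, and all claims at level $J$ are true. Validity can be checked in polynomial time.

Call $\sigma$ \emph{lucky} for a message if, for some $\ell$, the polynomials $g_\ell$ and $f_\ell\circ\chi_\ell$ are distinct but agree at $\sigma$. Each message has at most $2TDJ$ lucky challenges.

\begin{lemma}\label{lem:ip}
If $\psi$ is true, one can choose each $M_t$ as a function of $\sigma_1,\dots,\sigma_{t-1}$ so that the sequence is always valid. If $\psi$ is false, every valid sequence has a lucky challenge in more than $T/2$ rounds.
\end{lemma}

\begin{proof}
If $\psi$ is true, interpolate $\chi_\ell$ through the required points and take $g_\ell=f_\ell\circ\chi_\ell$. All claims remain true.

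If $\psi$ is false, the initial claim is false. A message that supports a false claim at level $\ell-1$ has $g_\ell\ne f_\ell\circ\chi_\ell$. So each round without a lucky challenge raises the highest level of a false claim. This level never reaches $J$ in a valid sequence, and there are therefore fewer than $J=T/2$ such rounds.
\end{proof}

\subsection{A Game with Adaptive Order}

\begin{definition}[Visiting game]
There are $\nu$ nodes and a list of clauses, each on at most three distinct nodes. Each node is in at most $\Delta$ clauses. There is also a set of \emph{alarms}. Each alarm has $W$ \emph{sources} and $W$ \emph{reporters}, and all these nodes are distinct. Each source \emph{fires} independently with probability $\theta/W$, where $\theta=1/64$. Put $\rho_g=1$ if some source of alarm $g$ fires, and $\rho_g=0$ otherwise.

The player visits all nodes in an adaptive order. On visiting $u$, she learns whether it fires and then fixes a bit $a_u$. A reporter $u$ of $g$ is \emph{wrong} if $a_u=0$ and $\rho_g=1$. The cost is the number of violated clauses plus the number of wrong reporters.
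\end{definition}

A strategy is \emph{simple} if it follows an order specified with the game, and chooses each bit as a function of the values $\rho_g$ of alarms whose sources were all visited earlier.

\begin{lemma}\label{lem:game}
For some constants $\Delta$ and $\delta>0$, there is a polynomial-time map from $\psi$ to a visiting game with $W\ge L$ such that the following holds. If $\psi$ is true, a simple strategy has expected cost $o(\nu)$. If $\psi$ is false, every strategy has expected cost at least $\delta\nu$.
\end{lemma}

We use the assignment testers of \citet{Dinur}. For some constant $c_0\in(0,1]$, any circuit with input $X$ can be mapped in polynomial time to a 3CNF formula in $X$ and auxiliary variables with two properties. Every accepted input extends to a satisfying assignment. If $X$ is at relative Hamming distance $x$ from the accepted inputs, every extension violates at least a $c_0x$ fraction of the clauses (with $x=1$ if no input is accepted).

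\begin{proof}
\emph{Construction.}
Let $\zeta=2^{-20}$, and fix a rational $\mu$ within $\zeta/2$ of $1-e^{-\theta}$. Encode messages with an explicit binary linear code of relative distance at least $1/4$, whose length $n_0$ is polynomial and a multiple of $8L$. Represent a sequence $(M_t,\sigma_t)_{t\le T}$ by the codewords of its messages, together with its challenge bits repeated $n_0/L$ times each. This is a string $X$ of length $2Tn_0$. Apply the assignment tester to a circuit that accepts exactly the representations of valid sequences whose challenges have Hamming weight $|\sigma_t|\le(\mu+2\zeta)L$. Repeat all clauses equally often so that their number is $C=2Tn_0Q$ for an integer $Q\ge L$.

Replace each variable by a cloud with one node per occurrence. Add $Q$ \emph{designated} nodes to the cloud of each bit of $X$. Within each cloud, impose equality clauses along a bounded-degree graph of edge expansion at least one. This gives $\Delta=O(1)$ and $\nu\le4C$.

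Put $W=Qn_0/L$, so that $C=2TWL$. Round $t$ has $L$ alarms. The $WL$ designated nodes of the $t$th codeword are split into $L$ equal groups, which are their sources. The reporters of the $l$th alarm are the $W$ designated nodes of the $l$th bit of $\sigma_t$. Let $\rho_t\in\{0,1\}^L$ list the values of these alarms. By Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:weight}
(\mu-2\zeta)L\le|\rho_t|\le(\mu+2\zeta)L\qquad\text{for all }t.
\end{equation}

\emph{True formulas.}
Visit the sources round by round, writing the messages of Lemma~\ref{lem:ip} with $\sigma_t=\rho_t$. Then visit the other nodes. When \eqref{eq:weight} holds, the assignment can be completed at cost zero. The cost is always $O(\nu)$.

\emph{False formulas.}
Put $\delta=\zeta c_0/64$. Consider a play of cost at most $2\delta\nu$ in which \eqref{eq:weight} holds, and suppose it violates $V$ clauses. By expansion, the number of nodes that disagree with the majority of their cloud is at most the number of violated equality clauses. So the majority assignment violates at most $V<c_0C$ of the $C$ original clauses. Its input part is therefore within relative distance $V/(c_0C)$ of an accepted string $X^*$. At most $V+V/c_0$ designated nodes disagree with $X^*$. Let $(M_t,\sigma_t)_{t\le T}$ be the sequence that $X^*$ represents.

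Call a designated node \emph{faulty} if it disagrees with $X^*$ or is a wrong reporter. There are at most $(2/c_0)\,2\delta\nu\le\zeta TWL/2$ faulty nodes. So at least $T/2$ rounds have at most $\zeta WL$ faulty nodes each. By Lemma~\ref{lem:ip}, one such round $t$ has a lucky challenge. If a coordinate is $1$ in $\rho_t$ and $0$ in $\sigma_t$, all its $W$ reporters are faulty, so there are at most $\zeta L$ such coordinates. Since $|\sigma_t|-|\rho_t|\le4\zeta L$, the Hamming distance between $\rho_t$ and $\sigma_t$ is at most $6\zeta L$.

We show that such a round is unlikely to exist. Fix $t$, and stop the play when exactly $WL/8$ sources of round $t$ remain unvisited. At most one message has a $Q$-fold repeated codeword that disagrees with the source bits fixed so far in at most $\zeta WL$ places, because $1/8+2\zeta<1/4$. In a round as above this message is $M_t$. Hence $\sigma_t$ lies in a set of at most $2TDJ$ strings that is determined at the stopping time.

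Call an alarm of round $t$ \emph{undecided} if, at that time, none of its visited sources has fired and at least $W/32$ of its sources are unvisited. Under \eqref{eq:weight}, at most $L/32$ alarms have fired. Counting unvisited sources then shows that at least $L/8-L/32-L/32=L/16$ alarms are undecided.

Condition on any history up to the stopping time with this many undecided alarms. Their final values are independent, and each equals $1$ with probability between $1-e^{-\theta/32}\ge2^{-12}$ and $\theta$. On these coordinates, the expected distance of $\rho_t$ from any fixed string is thus at least $2^{-16}L=16\zeta L$. By a Chernoff bound, the distance is at most $6\zeta L$ with probability $e^{-\Omega(L)}$. A union bound over the candidate strings and the rounds shows that the cost exceeds $2\delta\nu$ with probability $1-o(1)$.
\end{proof}

\subsection{From the Game to a Market}

As in \citet{PPSW}, we test constraints with agents who are present only with small probability. We must also remove the designer's incentive to visit these agents early.

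\begin{lemma}\label{lem:market}
Fix $\Delta$ and $\delta>0$, and consider visiting games that have either no alarms or $W\to\infty$. For some constant $\eps_1>0$, one can construct in polynomial time a market and a number $\Gamma=\Theta(\nu)$ such that:
\begin{enumerate}
\item[(i)] if every strategy has expected cost at least $\delta\nu$, then $\OPT\le\Gamma-2\eps_1\nu$;
\item[(ii)] if a simple strategy has expected cost $o(\nu)$, then an SPM that follows an order fixed by the construction has expected welfare at least $\Gamma-\eps_1\nu$.
\end{enumerate}
The market has $n=\Theta(\nu)$, $\OPT\ge\nu$, and $v_{\max}=W$ (or $v_{\max}=1$ if there are no alarms).
\end{lemma}

\begin{proof}
\emph{Construction.}
Let $\eta>0$ be a small rational constant, and put $\lambda=\eta^2/8$ and $q=\lambda/2$. For each reporter $u$, add a new node $u'$, its \emph{watcher}. Let $\nu^+\le2\nu$ be the new number of nodes. Each node $u$ has four \emph{own} items $(u,r,a)$ with $r,a\in\{0,1\}$. Each alarm $g$ is also an item.

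Each node $u$ is an agent who draws a fair coin $r_u$. With probability $1-\eta$ she values both items $(u,r_u,0)$ and $(u,r_u,1)$ at $1$. Otherwise she is \emph{picky} and values just one of the two, chosen uniformly, at $1$. Some agents have further, independent values:
\begin{itemize}
\item A source of $g$ fires with probability $\theta/W$, and then values $g$ at $W$.
\item The watcher of a reporter $u$ of $g$ is \emph{active} with probability $q/W$. She then draws a fair bit $r$ and values both $g$ and $(u,r,0)$ at $W$.
\end{itemize}

Next we list sets of items called \emph{patterns}. For each clause and each choice of coins for its nodes, take the items with those coins and with the bits that falsify the clause. For each reporter $u$, take all pairs $\{(u,r,a),(u',r',a')\}$ with $a'\ne r$. Each node is involved in at most $\Delta'=8\Delta+8$ patterns. Each pattern has an agent, its \emph{checker}, who is active with probability $\eta$ and then values each item of the pattern at $\eta/8$. All unspecified values are zero. Define
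\[
\Gamma=\nu^++W\E\sum_g\rho_g+q\cdot\#\text{watchers}+\lambda\cdot\#\text{patterns}.
\]
Giving every node an own item shows $\OPT\ge\nu$.

\emph{Proof of (i).}
Fix an allocation policy, which we may assume never allocates an item of value zero. A node is \emph{idle} if she receives none of her own items. Let $a_u$ be the bit of the own item that $u$ receives, or $0$ if she is idle. A pattern \emph{occurs} if all its items have the form $(u,r_u,a_u)$. Let $I$, $P$ and $Y$ count idle nodes, occurring patterns and wrong reporters. A player of the game can simulate the policy with private randomness, so $\E[P+Y]\ge\delta\nu$. We bound four contributions to the welfare.

First, own items contribute $\nu^+-I$.

Second, let $X$ count the checkers who receive an item of a node that is not yet visited. If checkers have taken $k$ items of $u$ before her visit, she is picky for one of them with probability $k\eta/4$, and is then idle. So $\E I\ge\eta\E X/4$, and these checkers contribute $\eta\E X/8\le\E I/2$.

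Third, any other checker is served only if, just before her visit, her pattern contains an available item of a visited node. This event is independent of her being active. It fails if her pattern occurs and none of its nodes is idle. So these checkers contribute at most
\[
\lambda\bigl(\#\text{patterns}-\E P+\Delta'\E I\bigr).
\]

Fourth, consider the allocations of value $W$. Alarm items with $\rho_g=1$ contribute at most $W\sum_g\rho_g$, whoever receives them. All other such allocations go to active watchers. For a reporter $u$ of $g$, let $E_u$ be the event that $\rho_g=1$ and $u$ receives $(u,r_u,0)$ before $u'$ is visited. This event and $r_u$ are determined without the valuation of $u'$. If $E_u$ holds and $u'$ draws $r=r_u$, she can receive no such allocation. Her expected contribution is therefore at most $q(1-\Pr[E_u]/2)$.

The event $E_u$ holds for every wrong reporter who is not idle and is visited before her watcher. If the watcher is visited first, then $a_{u'}$ is fixed before $r_u$ is seen, and one of their joint patterns occurs with probability $1/2$. The expected number of such watchers is thus at most $2\E P$, and $\sum_u\Pr[E_u]\ge\E[Y-I-2P]$.

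Adding the four bounds, the expected welfare is at most
\[
\Gamma-\Bigl(\frac12-\lambda\Delta'-\frac q2\Bigr)\E I-(\lambda-q)\E P-\frac q2\E Y\ \le\ \Gamma-\frac{\lambda\delta\nu}4
\]
for small $\eta$. Put $\eps_1=\lambda\delta/8$.

\emph{Proof of (ii).}
Visit the original nodes in the specified order, then the watchers, and then the checkers. The \emph{intended} bit of an original node is the one chosen by the strategy. The intended bit of $u'$ is $r_u$. Offer a node her own items at price $1/4$ if they carry the intended bit, and at $1/2$ otherwise. Offer at price $1/2$ the items that she might value at $W$. Offer a checker the items of her pattern at price $\eta/16$. All other prices are prohibitive.

Item $g$ is sold to a source exactly when $\rho_g=1$. A reporter always buys an own item, which reveals her coin. So the mechanism can compute the intended bits from purchases.

A node \emph{deviates} if she is picky, fires, or is active, which has probability at most $\eta+1/W$. (Terms $1/W$ are absent if there are no alarms.) A node who does not deviate buys an own item with the intended bit. Own items contribute at least $\nu^+(1-1/W)$ in expectation, and sources contribute $W\sum_g\rho_g$ in addition.

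An active watcher obtains $W$ unless her reporter is wrong under the intended bits, her reporter is picky, or another watcher of the same alarm is active. These events are independent of her being active, and the last has probability at most $q$. So the watchers fall short of their term in $\Gamma$ by at most $q(\eta+q)\nu+o(\nu)$.

An active checker is served unless her pattern occurs under the intended bits, one of its nodes deviates, or another active checker or watcher values one of its items. These events are again independent of her being active. The first affects $o(\nu)$ patterns in expectation. The other two have total probability $O(\Delta'\eta+1/W)$.

The expected welfare is therefore at least $\Gamma-O(\Delta'^2\eta\lambda\nu)-o(\nu)$. For a small enough constant $\eta$, this is at least $\Gamma-\eps_1\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By the PCP theorem, it is NP-hard to distinguish satisfiable bounded-occurrence 3CNF formulas from those in which every assignment violates a constant fraction of the clauses. These are visiting games without alarms, so Lemma~\ref{lem:market} gives (a).

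Lemmas~\ref{lem:game} and~\ref{lem:market} give PSPACE-hardness with a constant relative gap and spread $O(W)$. Now take polynomially many disjoint independent copies of the market. The optimal welfare is additive over copies, because a policy for the union induces a policy for each copy by simulating the others. The gap and the spread are unchanged, and with enough copies the spread is at most $n^\gamma$. This proves (b). Part (ii) of Lemma~\ref{lem:market} uses a known order and part (i) covers all orders, so both gaps hold for a given order as well.

Finally, take $\eps_0$ smaller than half the relative gap. If polynomial-size $(1-\eps_0)$-optimal SPMs exist, Merlin sends one for the market built from $\psi$, and Arthur estimates its welfare by simulation. Values are polynomially bounded, so polynomially many runs separate the two cases. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$.
\end{proof}

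\end{document}
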